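# A Complexity Dichotomy for Dirty Paper Coding under Convex Covariance Constraints on User Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dotzler, Riemensberger and Utschick showed that weighted sum-rate maximization with dirty paper coding has a convex-concave dual if the constraint acts only on the sum of the transmit covariances and the users are encoded by descending weight. We determine how far these conditions can be relaxed. In our model the noise is fixed, the users belong to a fixed number of weighted classes, and a fixed convex constraint acts on the class covariances, averaged over subarrays of fixed size. The numbers of users and antennas are unbounded. If the encoding order is optimized, the sum condition cannot be relaxed at all: every constraint that violates it makes the optimal value NP-hard to approximate within some constant factor. If the classes are encoded in a prescribed order, the tractable family is strictly larger. The weights must be nonincreasing, and the constraint must be monotone in partial sums of the covariances scaled by the square roots of the weights. All other cases are NP-hard to approximate and admit nonoptimal stationary points. We also prove hardness of approximation for the sum rate with optimized order and a unit power limit per user.

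**Keywords:** MIMO; broadcast channel; duality; computational complexity

## 1. Introduction

Three kinds of duality support the optimization of the Gaussian broadcast channel (BC) with dirty paper coding (DPC). The first equates its rates with those of a multiple access channel under a sum-power constraint [2]. The second admits several linear constraints by minimizing over the uplink noise [3–5]. The third identifies the Lagrangian multipliers of one network with the covariances of the other [6,7]. Since DPC is capacity achieving [8], these results make the capacity region computable.

Dotzler, Riemensberger and Utschick [1] formulated a minimax duality with linear conic constraints. These constraints may treat the covariances of different users differently, and the encoding order may be arbitrary. In Section 4.1.5 of [1], efficient solvability is obtained from two conditions: the constraint involves only the sum of the covariances, and the users are encoded by descending weight. All uplink users then have the same noise, and the uplink is a convex-concave game. Whether these conditions are necessary is not addressed there.

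We answer this question for fixed noise and for constraints on a fixed number of user classes, as defined in Section 2. Our contributions are the following.

- With an optimized order, the sum condition is the exact boundary of tractability, unless P = NP (Theorem 1).
- With a prescribed order of the classes, the exact boundary is a weaker square-root condition. It is also the exact condition for all stationary points of all instances to be optimal (Theorem 2).
- With an optimized order, a unit power limit per user makes even the unweighted sum rate hard to approximate (Theorem 3).

All lower bounds hold for single-antenna users.

Section 2 gives the model and Section 3 states the theorems. Section 4 discusses earlier work and consequences. The proofs are in Section 5 and the appendices.

Logarithms are natural, $|\cdot|$ is the determinant of a matrix, and $\succeq$ is the semidefinite order, applied componentwise to tuples. For tuples of Hermitian matrices, $\langle A,B\rangle=\sum_k\operatorname{tr}(A_kB_k)$. A point $Q$ of a convex set is *stationary* for $F$ if $\langle\nabla F(Q),Q'-Q\rangle\le0$ for all $Q'$ in the set.

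## 2. System Model

A transmitter with $N$ antennas serves $K$ users with channel matrices $H_k$, weights $w_k>0$ and identity noise covariances. Number the users in their encoding order. For transmit covariances $Q\succeq0$, the DPC utility is

$$W(Q)=\sum_k w_k\log\frac{|S_k+H_kQ_kH_k^H|}{|S_k|},\qquad S_k=I+\sum_{j>k}H_kQ_jH_k^H. \tag{1}$$

For uplink noise covariances $\Omega_k\succ0$ and transmit covariances $\Sigma_k\succeq0$, the uplink utility is

$$U(\Omega,\Sigma)=\sum_k w_k\log\frac{|\Psi_k+H_k^H\Sigma_kH_k|}{|\Psi_k|},\qquad \Psi_k=\Omega_k+\sum_{j<k}H_j^H\Sigma_jH_j. \tag{2}$$

### 2.1. Constraints on User Classes

To classify a constraint by its complexity, we keep it fixed while the network grows. A *profile* consists of positive weights $w_1,\dots,w_T$ for $T$ classes and a set $\mathcal X$ of $T$-tuples of positive semidefinite $d\times d$ matrices. The set is compact and convex, and it contains a positive definite tuple. It is also down-closed: $0\preceq X'\preceq X\in\mathcal X$ implies $X'\in\mathcal X$. Its support function is $\sigma(\Omega)=\max_{X\in\mathcal X}\langle\Omega,X\rangle$.

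An *instance* has $N=nd$ antennas, grouped into $n$ subarrays, and any number of users. Each user has a channel matrix and a class, and inherits every quantity indexed by its class. With $[Q_k]_{ii}$ the $i$-th diagonal $d\times d$ block, the constraint is

$$X(Q)\in n\mathcal X,\qquad X_t(Q)=\sum_{k\text{ in class }t}\ \sum_{i=1}^n[Q_k]_{ii}. \tag{3}$$

Let $C_{\rm opt}$ be the maximum of (1) over (3) and over all orders of the users. Let $C_{\rm fix}$ be the maximum for a given order that encodes the classes consecutively as $1,\dots,T$.

#### 2.1.1. Relationship to Linear Conic Constraints

A linear conic constraint in the sense of [1] reads $X\preceq C+Z$, with $Z$ in a linear subspace $\mathcal Z$. It defines an admissible set $\mathcal X$ whenever $C\succ0$ and $\mathcal Z$ contains no nonzero positive semidefinite tuple. If no class is empty, (3) is then a linear conic constraint on $Q$, because $Q\mapsto X(Q)$ maps the semidefinite cone onto the semidefinite cone. Finite intersections of such sets are also admissible. For $d=1$, (3) constrains the total powers of the classes.

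## 3. The Complexity Dichotomy

Consider the following conditions on a profile.

**(S)** If $X\in\mathcal X$, $X'\succeq0$ and $\sum_tX'_t\preceq\sum_tX_t$, then $X'\in\mathcal X$.

**(R)** The weights satisfy $w_1\ge\dots\ge w_T$. Moreover, if $X\in\mathcal X$, $X'\succeq0$ and

$$\sum_{j\ge t}\sqrt{w_j}\,X'_j\preceq\sum_{j\ge t}\sqrt{w_j}\,X_j\quad\text{for all }t,$$

then $X'\in\mathcal X$.

The associated cones of uplink noise covariances are

$$\mathcal C_S=\{\Omega:\Omega_1=\dots=\Omega_T\succeq0\},\qquad \mathcal C_R=\Big\{\Omega:0\preceq\tfrac{\Omega_1}{\sqrt{w_1}}\preceq\dots\preceq\tfrac{\Omega_T}{\sqrt{w_T}}\Big\}.$$

In complexity statements, the profile is fixed and the input is an instance with rational data. A profile is *rational* if its weights are rational and $\mathcal X$ is semialgebraic over $\mathbb Q$. This includes linear conic constraints with rational data.

A value is *tractable* if it can be computed to additive error $2^{-b}$ in time polynomial in $b$ and the input length. It is *hard* if, for some constant $\eta>0$, approximating it within the factor $1+\eta$ is NP-hard, even with single-antenna users.

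**Theorem 1 (optimized order).**

(a) If (S) holds, encoding by descending weight is optimal, and $C_{\rm opt}$ is tractable for rational profiles.

(b) If (S) fails, $C_{\rm opt}$ is hard. Moreover, there is an instance in which every optimal order places a user of one class between two users of another class.

**Theorem 2 (prescribed order).**

(a) If (R) holds, then

$$C_{\rm fix}=\inf_{\Omega\in\mathcal C_R,\ \Omega\succ0}\ \max_{\Sigma\succeq0}\Phi(\Omega,\Sigma),\qquad \Phi=U(I_n\otimes\Omega,\Sigma)-\sum_k\operatorname{tr}\Sigma_k+n\sigma(\Omega), \tag{4}$$

and $\Phi$ is convex-concave on this domain. Every stationary point of (1) under (3) is optimal, and $C_{\rm fix}$ is tractable for rational profiles.

(b) If (R) fails, $C_{\rm fix}$ is hard, and some instance has a stationary point that is not optimal.

**Theorem 3 (per-link constraints).** With unit weights and the constraints $\operatorname{tr}Q_k\le1$ for all $k$, the maximum of (1) over covariances and orders is hard.

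**Remark 1.** The constant $\eta$ depends on the profile. For a fixed profile, no unbounded inapproximability factor is possible. Indeed, $\mathcal X$ lies between two sum-power constraints with budgets $0<P\le P'$. The sum capacity $C(\cdot)$ is concave in the power and is attained in every order [2]. Hence

$$w_{\min}C(nP)\le C_{\rm fix}\le C_{\rm opt}\le w_{\max}(P'/P)\,C(nP).$$

**Remark 2.** Fixed noise is a special case of the minimax problem of [1], so the lower bounds apply to that problem. When (S) fails, the values above are optimal DPC utilities. We make no claim about capacity in that case.

## 4. Applications

### 4.1. Relationship to Existing Work

Theorem 1(a) is the known case [1,2,4,5] and is included to complete the classification. Algorithms for several conic constraints appear in [9]. The recent duality of Shen and Yu [7] covers weighted sum capacity with generalized linear constraints, with a common uplink noise covariance. Theorem 2(a) allows the noise covariance to depend on the class. We have not found the square-root condition, or the three lower bounds, in the literature.

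The classical hardness results for sum-rate maximization [10,11] concern links that interfere with each other in both directions. Reduction from the independent set problem was used in [10]. Under DPC, all links share one transmitter and one direction of interference is removed for every pair, so different constructions are needed. The combinatorial step in Section 5.5 is the vertex splitting from Karp's reduction to feedback arc set [12].

### 4.2. Novel Results

Take $d=1$ and two classes with rational weights and normalized powers $P_1,P_2$. Checking (S) and (R) gives the following table, where $c>0$ is rational.

| Constraint | Optimized order | Class 1 encoded first |
|---|---|---|
| $P_1+P_2\le1$ | tractable | tractable if $w_1\ge w_2$, otherwise hard |
| $cP_1+P_2\le1$, $c\ne1$ | hard | tractable if $w_1\ge w_2$ and $c\le\sqrt{w_1/w_2}$, otherwise hard |
| $P_1+P_2\le1$, $P_2\le\frac12$ | hard | tractable if $w_1\ge w_2$, otherwise hard |
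| $P_1+P_2\le1$, $P_1\le\frac12$ | hard | hard |
| $P_1\le1$, $P_2\le1$ | hard | hard |

Thus a single linear constraint, arbitrarily close to the sum-power constraint, already makes the problem with optimized order hard. With a prescribed order by descending weight, a power cap on the class encoded last preserves tractability. The same cap on the class encoded first does not.

## 5. Proof of the Theorems

The proofs do not use the general minimax equality of [1].

### 5.1. Priced Problems and Supporting Pairs

For prices $\Omega_k\succ0$, define on the semidefinite cones

$$L_D(Q)=W(Q)-\langle\Omega,Q\rangle,\qquad L_U(\Sigma)=U(\Omega,\Sigma)-\sum_k\operatorname{tr}\Sigma_k.$$

Both attain their maxima, since the utilities grow at most logarithmically. The first lemma is the known correspondence of optimality conditions [1,6,7].

**Lemma 1.** If $\Sigma$ is stationary for $L_U$, then $Q=-\nabla_\Omega U(\Omega,\Sigma)$ is stationary for $L_D$, and

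$$W(Q)=U(\Omega,\Sigma),\qquad\langle\Omega,Q\rangle=\sum_k\operatorname{tr}\Sigma_k,\qquad\Sigma_k\preceq w_kI.$$

Conversely, each stationary point of $L_D$ yields one of $L_U$ with the same value. In particular, $\max L_D=\max L_U$.

**Proof.** See Appendix A. □

Let $\mathcal C$ be $\mathcal C_S$ or $\mathcal C_R$, and let $\mathcal C^*$ be its dual cone. The inequalities in (S) and (R) say that $X-X'\in\mathcal C^*$; for (R) this follows by summation by parts. Call $\mathcal X$ *$\mathcal C$-closed* if the corresponding implication holds.

A *supporting pair* consists of positive definite tuples $X^\circ\in\mathcal X$ and $\Omega$ with $\langle\Omega,X^\circ\rangle=\sigma(\Omega)$. One always exists: maximize $\sum_t\log|X_t|$ over $\mathcal X$ and set $\Omega_t=(X^\circ_t)^{-1}$.

**Lemma 2.** If $\mathcal X$ is $\mathcal C$-closed, it contains every $X\succeq0$ that satisfies $\langle\Omega,X\rangle\le\sigma(\Omega)$ for all $\Omega\in\mathcal C$. Otherwise there is a supporting pair with $\Omega\notin\mathcal C$.

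**Proof.** See Appendix B. □

### 5.2. Proof of Theorems 1(a) and 2(a)

**Lemma 3.** The utility $U$ is convex in $\Omega$. It is concave in $\Sigma$ if $w_k\ge w_{k+1}$ and $\Omega_k/\sqrt{w_k}\preceq\Omega_{k+1}/\sqrt{w_{k+1}}$ for all $k<K$.

**Proof.** For $M\succeq M'\succeq0$ and Hermitian $D$,

$$\operatorname{tr}(MDMD)\ge\operatorname{tr}(MDM'D)\ge\operatorname{tr}(M'DM'D). \tag{5}$$

The second derivative of $\log|A|$ in direction $D$ is $-\operatorname{tr}(A^{-1}DA^{-1}D)$. So (5) gives the known convexity in the noise [13].

Put $A_k=\sum_{j\le k}H_j^H\Sigma_jH_j$. Up to a term independent of $\Sigma$, $U$ is the sum of the concave function $w_K\log|\Omega_K+A_K|$ and the functions

$$w_k\log|\Omega_k+A_k|-w_{k+1}\log|\Omega_{k+1}+A_k|,\qquad k<K.$$

The hypothesis gives $\sqrt{w_k}(\Omega_k+A_k)^{-1}\succeq\sqrt{w_{k+1}}(\Omega_{k+1}+A_k)^{-1}$. By (5), each of these functions is concave in $A_k$. □

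Assume that the weights are nonincreasing and that $\mathcal X$ is $\mathcal C$-closed. Then $I\in\mathcal C\subseteq\mathcal C_R$. By Lemma 3, $\Phi$ is convex-concave for positive definite $\Omega\in\mathcal C$. Weak duality and Lemma 1 give $C_{\rm fix}\le\max_\Sigma\Phi(\Omega,\Sigma)$.

Restrict $\Omega$ to $\delta I+\mathcal C$, where $\delta>0$. Since $\Phi(\cdot,0)$ and $-\Phi(\delta I,\cdot)$ are coercive, there is a saddle point $(\Omega,\Sigma)$. Let $Q$ be given by Lemma 1. Optimality of $\Omega$ means

$$\langle\Omega'-\Omega,X(Q)\rangle\le n\sigma(\Omega')-n\sigma(\Omega)\quad\text{for all }\Omega'\in\delta I+\mathcal C.$$

Take $\Omega'=\Omega+\Omega''$ with $\Omega''\in\mathcal C$. Subadditivity of $\sigma$ and Lemma 2 show that $Q$ is feasible. Taking $\Omega'=\delta I$ gives $n\sigma(\Omega)-\langle\Omega,X(Q)\rangle\le n\delta\sigma(I)$. Therefore

$$C_{\rm fix}\le\Phi(\Omega,\Sigma)\le W(Q)+n\delta\sigma(I)\le C_{\rm fix}+n\delta\sigma(I). \tag{6}$$

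Letting $\delta\to0$ proves (4). Appendix C proves the claim about stationary points.

For computation, we may impose $\Sigma_k\preceq w_kI$. The minimizing $\Omega$ is bounded by (6), because $\max_\Sigma\Phi\ge n\sigma(\Omega)$. On these domains, the Lipschitz constant of $\Phi$ is polynomial in the dimensions, the channel norms and $1/\delta$. For a rational profile, the epigraph of $\sigma$ is a fixed semialgebraic set, so $\sigma$ can be evaluated by bisection. The ellipsoid method [14], applied to the inner and then the outer problem, proves tractability.

Under (S), number the classes by descending weight and use $\mathcal C=\mathcal C_S$. All uplink users then have the same noise. For fixed $\Sigma$, their rate vectors are the vertices of a polymatroid, and the order by descending weight maximizes $U$ [15]. Hence the first inequality of (6) holds for the value of every order, and $C_{\rm opt}=C_{\rm fix}$. □

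### 5.3. From Prices to Constraints

A *core* is a BC with $N_0$ antennas, $K_0$ single-antenna users and prices $\Omega_k=c_kI$, where $c_k$ depends on the class. Let $V(\pi)=\max L_D$ be its value under the order $\pi$.

We specify a core by vectors $g_k$ and costs $\kappa_k>0$, with $H_k=g_k^H/\sqrt{\kappa_k}$. Substituting $\Sigma_k=\kappa_kp_k$ in Lemma 1 gives

$$V(\pi)=\max_{p\ge0}\ \sum_k\left(w_k\log\frac{|c_kI+\sum_{j\le k}p_jg_jg_j^H|}{|c_kI+\sum_{j<k}p_jg_jg_j^H|}-\kappa_kp_k\right). \tag{7}$$

**Lemma 4.** Let $(X^\circ,\Omega)$ be a supporting pair, with $\Omega$ scaled so that $(Td+1)\operatorname{tr}(\Omega_tX_t^\circ)\le w_t/2$ for all $t$. Fix a nonzero $v\in\mathbb C^d$, and put $c_t=1/(v^H\Omega_t^{-1}v)$. Consider a core with these prices and an integer $r\ge N_0$ such that $r/K_0$ exceeds a constant independent of the core.

(a) Adding $Tdr$ single-antenna users gives an instance of the profile and a number $B$ such that, for every order,

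$$V(\pi)+B-2w_{\max}K_0^2/r\le\max W\le V(\pi)+B.$$

Here $\pi$ is the order induced on the core. The nonzero channel coefficients of the added users, and $B/r$, depend on the core and on $r$ only through $N_0/r$.

(b) If the core has a nonoptimal stationary point of $L_D$, then for large $r$ the added users can be chosen so that the instance has a nonoptimal stationary point.

**Proof.** See Appendix D. □

Let $\alpha(G)$ be the independence number of a graph $G$. We use the following consequence of [16,17]: there is $\zeta>0$ such that it is NP-hard to estimate $\alpha(G)$ to additive error $\zeta\nu$ for 3-regular graphs on $\nu$ vertices.

Given such a graph and a small $\varepsilon>0$, we will build cores whose optimal value is

$$\gamma_0\nu+\gamma_1\big(\alpha(G)+o(1)\,\nu\big). \tag{8}$$

Here $\gamma_0$ and $\gamma_1>0$ depend on $\varepsilon$ but not on $G$, and $o(1)\to0$ as $\varepsilon\to0$, uniformly in $G$.

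We will prescribe vectors through a diagonally dominant Gram matrix $\Gamma$ with nonnegative entries. To realize it, give each pair $j\ne k$ with $\Gamma_{jk}>0$ one coordinate, where both vectors have the entry $\sqrt{\Gamma_{jk}}$. One private coordinate per vector completes the diagonal. In our cores, $N_0$ and $K_0$ are then fixed multiples of $\nu$. The stacked channel matrix has boundedly many nonzero entries per row and column, taken from a finite set independent of $G$.

These properties and (8) imply hardness, as follows. First fix $\varepsilon$, and then take $r$ to be a large fixed multiple of $\nu$. The value of the instance in Lemma 4 then determines $\alpha(G)$ to error $\zeta\nu/4$. Its channel matrix is still sparse, with entries from a fixed finite set.

Next round these entries to rationals. The function $s\mapsto\log(1+s^2)$ is 1-Lipschitz. So a perturbation $\Delta$ of the channel matrix, with rows $\Delta_k$, changes (1) by at most

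$$2w_{\max}\sum_k(\Delta_k\bar Q\Delta_k^H)^{1/2}\le2w_{\max}\|\Delta\|\sqrt{K\operatorname{tr}\bar Q}=O(\|\Delta\|\nu),\qquad\bar Q=\sum_jQ_j.$$

By sparsity, a fixed precision makes this an arbitrarily small multiple of $\nu$. The finitely many constants that convert the value into $\alpha(G)$ are rounded likewise. Finally, the value is $O(\nu)$. A $(1+\eta)$-approximation therefore estimates $\alpha(G)$ to error $\zeta\nu$ when $\eta$ is a sufficiently small constant.

### 5.4. Proof of Theorem 2(b)

Suppose that (R) fails. We choose the data of Lemma 4 so that two classes, renamed 1 and 2 with class 1 encoded first, satisfy

$$w_1<w_2\quad\text{or}\quad c_1/\sqrt{w_1}>c_2/\sqrt{w_2}. \tag{9}$$

If the weights are not sorted, any supporting pair works. Otherwise, Lemma 2 gives a pair with $\Omega\notin\mathcal C_R$. Then $\sqrt{w_2}\Omega_2^{-1}\not\preceq\sqrt{w_1}\Omega_1^{-1}$ for two such classes, which provides $v$.

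By (9), the function $w_1\log(1+p/c_1)-w_2\log(c_2+p)$ is not concave on $p\ge0$. Its second derivative is positive for large $p$ in the first case and at $p=0$ in the second.

*Step 1: a pair of users with two optimal states.* Put

$$\tau(p)=\delta+\frac1{c_2+p},\qquad\psi(p)=w_1\log\Big(1+\frac p{c_1}\Big)+w_2\log\tau(p)+\frac{w_2\delta}{2\tau(p)}.$$

As $\delta\to0$, $\psi$ converges pointwise to the nonconcave function above. Fix $\delta>0$ for which $\psi$ is not concave.

There is $\kappa_1>0$ such that $\psi(p)-\kappa_1p$ has at least two maximizers. Otherwise the unique maximizer would depend continuously on $\kappa_1$. It is zero for large $\kappa_1$, and it tends to infinity as $\kappa_1\to0$ because $\psi(p)\sim w_1\log p$. It would thus take every value. Then $\psi$ would have a supporting line from above at every point and would be concave.

Set $\kappa_2=w_2\delta/2$ and define, for $p,q\ge0$,

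$$\varphi(p,q)=w_1\log\Big(1+\frac p{c_1}\Big)+w_2\log(1+q\tau(p))-\kappa_1p-\kappa_2q,\qquad\rho(p,q)=\frac q{1+q\tau(p)}\le\frac1\delta.$$

For given $p$, the best $q$ is $2/\delta-1/\tau(p)>0$. At this $q$, $\varphi$ equals $\psi(p)-\kappa_1p$ plus a constant, and $\rho=1/\tau-\delta/(2\tau^2)$ is strictly increasing in $p$. Hence the least and greatest values of $\rho$ on the compact set of maximizers of $\varphi$ satisfy $\rho_-<\rho_+$. Put $D=\rho_+-\rho_-$ and $\beta=3\rho_-+D$.

*Step 2: coupling the pairs.* Let $A_G$ be the adjacency matrix of $G$. Choose vectors $f_i$ with Gram matrix $(\delta+\beta\varepsilon^2)I+\varepsilon A_G$, and let $e_i$ be the standard basis vectors of $\mathbb C^\nu$. Each vertex $i$ receives two users:

- a class 1 user with vector $(e_i,0)$, cost $\kappa_1$ and power $p_i$;
- a class 2 user with vector $(e_i,\sqrt{c_2}f_i)$, cost $\kappa_2$ and power $q_i$.

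The class 2 rates in (7) telescope to

$$\log\big|I+\operatorname{diag}(q_i)\big(\operatorname{diag}(\tau(p_i))+\varepsilon A_G+\beta\varepsilon^2I\big)\big|.$$

With $\rho_i=\rho(p_i,q_i)$, the objective of (7) is therefore

$$\sum_i\varphi(p_i,q_i)+w_2\log\big|I+\operatorname{diag}(\rho_i)(\varepsilon A_G+\beta\varepsilon^2I)\big|=\sum_i\varphi(p_i,q_i)+w_2\varepsilon^2\Theta(\rho)+O(\varepsilon^3\nu),$$

where $\Theta(\rho)=\beta\sum_i\rho_i-\sum_{\text{edges }ij}\rho_i\rho_j$. The error is uniform in the powers, since $\rho_i\le1/\delta$ and $\|A_G\|=3$.

*Step 3: the optimal value.* Write $\rho_i=\rho_-+Ds_i$. Regularity gives

$$\Theta=\nu\big(\beta\rho_--\tfrac32\rho_-^2\big)+D^2\Big(\sum_is_i-\sum_{\text{edges }ij}s_is_j\Big).$$

The last bracket is multilinear, so its maximum on $[0,1]^\nu$ is attained at the indicator of a vertex set. There it counts the vertices of the set minus the edges inside it. Deleting one endpoint of each such edge shows that the maximum is $\alpha(G)$. Giving each pair a maximizer of $\varphi$ with the appropriate $\rho_\pm$ proves the lower bound in (8), with $\gamma_1=w_2D^2\varepsilon^2$.

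For the upper bound, fix $\xi>0$. By compactness, there is $\xi'>0$ such that $\varphi\le\max\varphi-\xi'$ whenever $\rho$ is at distance more than $\xi$ from $[\rho_-,\rho_+]$. On $[0,1/\delta]^\nu$, $\Theta$ is Lipschitz in each coordinate with constant $\beta+3/\delta$.

Project each $\rho_i$ onto $[\rho_-,\rho_+]$. A coordinate that moves by at most $\xi$ changes $\Theta$ by $O(\xi)$. Any other coordinate changes $w_2\varepsilon^2\Theta$ by $O(\varepsilon^2)$, which is less than its loss $\xi'$ in $\varphi$ when $\varepsilon$ is small. As $\xi$ is arbitrary, (8) follows, and $C_{\rm fix}$ is hard.

*Step 4: a nonoptimal stationary point.* Take a single pair with $\varepsilon=0$. The function $\psi(p)-\kappa_1p$ is analytic and nonconstant, so between two of its maximizers it has a critical point of smaller value. Together with the best $q$, this is a nonoptimal stationary point of $\varphi$. Lemmas 1 and 4(b) transfer it to an instance of the profile. □

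### 5.5. Proof of Theorem 1(b)

If (S) fails, Lemma 2 gives a supporting pair whose matrices $\Omega_t$ are not all equal. Choose $v$ so that $c_1\ne c_2$ for two classes, again called 1 and 2. For nominal powers $a_1,a_2>0$, put

$$\theta_t(p)=\frac p{c_t+p},\qquad J_t=w_t\theta_t(a_1)\theta_t(a_2).$$

Choose $a_1,a_2$ and the names of the two classes so that $J_1>J_2$. This is possible with $a_1=a_2$, since $c_1\ne c_2$. Define

$$\mu=J_2\big(\theta_1(a_1)-\theta_2(a_1)\big)^2>0,\qquad\beta=\sqrt{\mu/(J_1-J_2)}.$$

Each vertex $i$ receives a *site* of three users: $x_i$ and $z_i$ in class 1, and $y_i$ in class 2. The Gram matrix of the vectors $g_k$ is $I+E$. Up to symmetry, the nonzero entries of $E$ are

$$E_{x_iz_i}=E_{y_iz_i}=\varepsilon,\qquad E_{x_iy_i}=\theta_1(a_1)\varepsilon^2,\qquad E_{x_iy_j}=\beta\varepsilon^2,$$

where $(i,j)$ ranges over the ordered pairs of adjacent vertices. The costs are

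$$\kappa_k=\frac{w_k}{c_k+a_k}+\varepsilon^2\xi_k. \tag{10}$$

The constants $\xi_k$ depend only on the role $x$, $y$ or $z$. They may be zero here and will be used in Section 5.6.

*Step 1: expansion in closed walks.* For any set of users, with $E$ restricted to that set,

$$\log\Big|I+\frac1{c_t}\sum_jp_jg_jg_j^H\Big|=\sum_j\log\Big(1+\frac{p_j}{c_t}\Big)+\log\big|I+\operatorname{diag}(\theta_t(p_j))E\big|.$$

Expand the last term in traces of powers. In the $k$-th summand of (7), exactly those closed walks remain that visit $k$ and no later user. So the objective of (7) equals

$$\sum_k\Big(w_k\log\Big(1+\frac{p_k}{c_k}\Big)-\kappa_kp_k\Big)+\sum_{m\ge2}\frac{(-1)^{m-1}}m\sum_{k_1,\dots,k_m}w_\ell\prod_{j=1}^mE_{k_jk_{j+1}}\theta_\ell(p_{k_j}). \tag{11}$$

Here $k_{m+1}=k_1$, and $\ell$ is the user on the walk that is encoded last.

The row sums of $E$ are $O(\varepsilon)$ and $0\le\theta_\ell\le1$. Thus the series converges absolutely, and the walks through any one user contribute $O(\varepsilon^2)$, uniformly in $p$, $\pi$ and $G$.

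The $k$-th term of the first sum is strictly concave, with maximizer $a_k+O(\varepsilon^2)$. At a maximizer of (11), this term is within $O(\varepsilon^2)$ of its maximum, since otherwise changing $p_k$ would improve (11). We may therefore restrict all maximizations, including those for an isolated site, to one box $|p_k-a_k|=O(\varepsilon)$.

*Step 2: one site.* Let $\Lambda(\pi)$ be the value of an isolated site. Walks within $\{x,z\}$ contribute the same amount in every order. Walks within $\{y,z\}$ contribute $-J_\ell\varepsilon^2+O(\varepsilon^3)$, and their exact contribution depends on the order only through the relative position of $y$ and $z$. Walks visiting both $x$ and $y$ contribute $O(\varepsilon^4)$.

The orders $zxy$ and $xzy$ have identical objectives. Call their value $\Lambda_0$. Since $J_1>J_2$, each order with $y$ before $z$ has a value less than $\Lambda_0$ for small $\varepsilon$.

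If $z$ precedes $y$, then $\ell$ is the later of $x$ and $y$ for every walk visiting both. The walks of order $\varepsilon^4$ among these are two walks of length two, six triangles and the four rotations of $(x,z,y,z)$. They form a square, and the total contribution of walks visiting both $x$ and $y$ is

$$-J_\ell\big(\theta_1(a_1)-\theta_\ell(a_1)\big)^2\varepsilon^4+O(\varepsilon^5).$$

The leading term is zero if $x$ is last and $-\mu\varepsilon^4$ if $y$ is last. Hence

$$\Lambda(zyx)=\Lambda_0+\mu\varepsilon^4+O(\varepsilon^5). \tag{12}$$

So $zyx$ is the unique optimal order of a site. Applying Lemma 4(a) to one site, with $r$ large, proves the second claim of Theorem 1(b).

*Step 3: coupling the sites.* A closed walk that visits several sites uses at least two entries $\beta\varepsilon^2$. Such walks of length $m$ contribute at most $O(\nu m\varepsilon^4)(C\varepsilon)^{m-2}$, for a constant $C$. The total over $m\ge3$ is $O(\nu\varepsilon^5)$.

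The walks of length two on $\{x_i,y_j\}$ contribute $-\beta^2J_\ell\varepsilon^4+O(\varepsilon^5)$. Call the ordered adjacent pair $(i,j)$ *violated* if $y_j$ precedes $x_i$. A violation costs $\beta^2(J_1-J_2)\varepsilon^4=\mu\varepsilon^4$. With $\pi_i$ the order induced on site $i$, we obtain

$$V(\pi)=\sum_i\Lambda(\pi_i)-3\nu\beta^2J_2\varepsilon^4-\mu\varepsilon^4\,\#\{\text{violated pairs}\}+O(\nu\varepsilon^5). \tag{13}$$

*Step 4: the optimal order.* Let $\mathcal I$ be the set of sites with order $zyx$. For each edge $ij$ inside $\mathcal I$, one of $(i,j)$ and $(j,i)$ is violated. Otherwise the order would contain the cycle $x_i<y_j<x_j<y_i<x_i$. Thus the size of $\mathcal I$ minus the number of violations is at most $\alpha(G)$.

Conversely, let $\mathcal I$ be a maximum independent set, and encode the users in five blocks:

$$\text{all }z_i;\qquad x_i\ (i\notin\mathcal I);\qquad y_i\ (i\in\mathcal I);\qquad x_i\ (i\in\mathcal I);\qquad y_i\ (i\notin\mathcal I). \tag{14}$$

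Sites in $\mathcal I$ have the order $zyx$, the others have the order $zxy$, and no pair is violated. By (12) and (13), $\max_\pi V(\pi)$ satisfies (8) with $\gamma_1=\mu\varepsilon^4$. Moreover, (14) is optimal up to $O(\nu\varepsilon^5)$. Hence $C_{\rm opt}$ is hard. □

### 5.6. Proof of Theorem 3

Use the core of Section 5.5, without added users, with unit weights and

$$c_1=\tfrac13,\qquad a_1=\tfrac16,\qquad c_2=a_2=\tfrac12.$$

Then $J_1>J_2$, and (10) reads $\kappa_k=1/c_k-1+\varepsilon^2\xi_k$. Let $C_{\rm link}$ be the optimal sum rate under $\operatorname{tr}Q_k\le1$. Weak duality gives

$$C_{\rm link}\le\max_\pi V(\pi)+\sum_kc_k.$$

For the reverse bound, take the order (14), a maximizer $p$ of (11), and the corresponding maximizer $Q$ of $L_D$. Since $p>0$, we have $\kappa_k=\partial U/\partial p_k$. Regarding the prices of the individual users as separate variables, Lemma 1 gives $\operatorname{tr}Q_k=-\partial U/\partial c_k$.

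Expansion (11) remains valid for individual prices. On the box, differentiating a walk of length $m$ multiplies its term by $O(m)$, so we may differentiate term by term. Up to $O(\varepsilon^3)$, only the length-two walks on $\{z,x\}$ and $\{z,y\}$ in the site of $k$ matter. As $z$ comes first in every site, these contribute $\varepsilon^2\chi$, where

$$\chi=-\frac{p_zp_x}{(c_x+p_z)(c_x+p_x)}-\frac{p_zp_y}{(c_y+p_z)(c_y+p_y)}.$$

Define $\xi_k$ as $(\partial_{p_k}-\partial_{c_k})\chi$, evaluated at the nominal powers. It depends only on the role of $k$. Since $(\partial_p-\partial_c)\log(1+p/c)=1/c$,

$$\kappa_k+\operatorname{tr}Q_k=1/c_k+\varepsilon^2\xi_k+O(\varepsilon^3).$$

Hence $\operatorname{tr}Q_k=1+O(\varepsilon^3)$.

Put $\lambda_k=-\log\operatorname{tr}Q_k$ and $Q_k(s)=e^{s\lambda_k}Q_k$. All traces in $Q(1)$ equal one. The derivative of $L_D(Q(s))$ vanishes at $s=0$, because $Q$ is a maximizer. Each rate is a difference of two functions of the form $\log(1+\sum_jb_je^{s\lambda_j})$ with $b_j\ge0$. Their second derivatives are variances bounded by $\max_j\lambda_j^2=O(\varepsilon^6)$. Each price term also has second derivative $O(\varepsilon^6)$ on $[0,1]$. Therefore

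$$C_{\rm link}\ge L_D(Q(1))+\sum_kc_k\ge\max_\pi V(\pi)+\sum_kc_k-O(\nu\varepsilon^5).$$

So $C_{\rm link}$ satisfies (8), and the rounding argument of Section 5.3 completes the proof. □

## 6. Conclusions and Future Work

For fixed noise and a fixed rational profile, and unless P = NP, the sum condition of [1] is necessary and sufficient for tractability when the order is optimized. For a prescribed order of the classes, it can be weakened to the square-root condition and no further.

The reductions need growing numbers of users and antennas, and we have not optimized the constants $\eta$. Our results do not settle the complexity for a fixed number of multi-antenna users, or for per-link power limits with a prescribed order.

## Appendix A. Proof of Lemma 1

Put $F_k=(\Psi_k+H_k^H\Sigma_kH_k)^{-1}$, so that $Q_k=w_k(\Psi_k^{-1}-F_k)\succeq0$. Stationarity says that

$$Y_k=I-\nabla_{\Sigma_k}U=S_k-w_kH_kF_kH_k^H$$

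is positive semidefinite with $Y_k\Sigma_k=0$. Drop the index $k$ and put $\bar S=S+HQH^H$. Then

$$\bar S=Y+wH\Psi^{-1}H^H=S(I+\Sigma H\Psi^{-1}H^H).$$

Taking determinants shows that the uplink and downlink rates agree. Also $\Sigma\bar S=w(S^{-1}\bar S-I)$, so $\Sigma=w(S^{-1}-\bar S^{-1})\preceq wI$. It follows that

$$\nabla_{Q_k}L_D=w_kH_k^H\bar S_k^{-1}H_k-\Psi_k. \tag{15}$$

This matrix is negative semidefinite by a Schur complement, since $\bar S\succeq wH\Psi^{-1}H^H$.

Both utilities are invariant under a common scaling of the noise and transmit covariances. Euler's identity gives $\langle\Omega,Q\rangle=\sum_k\operatorname{tr}\Sigma_k=\langle\nabla W,Q\rangle$. Thus $\langle\nabla L_D,Q\rangle=0$, and $Q$ is stationary.

The converse is the same computation with $(H,\Psi,\Sigma)$ and $(H^H,S,Q)$ exchanged. □

## Appendix B. Proof of Lemma 2

The set $\mathcal D=\mathcal X-\mathcal C^*$ is closed and convex. Its support function equals $\sigma$ on $\mathcal C$ and is infinite elsewhere. If $\mathcal X$ is $\mathcal C$-closed, then $\mathcal X=\{X\in\mathcal D:X\succeq0\}$. Separation proves the first claim.

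Otherwise, take $X\in\mathcal X$ and $X'\succeq0$ outside $\mathcal X$ with $X-X'\in\mathcal C^*$. Move both by the same small fraction toward an interior point of $\mathcal X$. Then $X$ is interior, and $X'\succ0$ is still outside.

The segment between them meets the boundary at some $X^1\succ0$. A nonzero outer normal $\Omega^1$ at $X^1$ satisfies $\langle\Omega^1,X'-X\rangle>0$, so $\Omega^1\notin\mathcal C$. Down-closedness gives $\Omega^1\succeq0$.

Let $X^\delta$ maximize $\langle\Omega^1,X\rangle+\delta\sum_t\log|X_t|$ over $\mathcal X$. Then $X^\delta$ and $\Omega^1+\delta(X^\delta)^{-1}$ form a supporting pair. Comparison with $X^1$ gives $\sum_t\log|X_t^\delta|\ge\sum_t\log|X_t^1|$. As $\mathcal X$ is bounded, $(X^\delta)^{-1}$ stays bounded. Since $\mathcal C$ is closed, the new normal lies outside $\mathcal C$ for small $\delta$. □

## Appendix C. Stationary Points under Condition (R)

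Let $Q$ be stationary under (3). The set $\mathcal D$ of Appendix B contains zero in its interior. The multiplier rule therefore gives $\Omega\in\mathcal C_R$ with $\langle\Omega,X(Q)\rangle=n\sigma(\Omega)$, such that $Q$ is stationary for $L_D$ with prices $\Omega_k=I_n\otimes\Omega_t$. It suffices to show that $Q$ maximizes $L_D$. For positive definite prices, this follows from Lemmas 1 and 3.

In general, let $\Pi_k$ be the orthogonal projection onto $\ker\Omega_k$. These kernels decrease with $k$. With $\Sigma_j=w_j(S_j^{-1}-\bar S_j^{-1})$, stationarity says that (15) is negative semidefinite. Induction on $k$ then gives $H_j\Pi_k=0$ for $j\le k$. Hence $L_D$ depends on $Q_k$ only through $(I-\Pi_k)Q_k(I-\Pi_k)$.

These compressed covariances are stationary for the positive definite prices $\Omega_k+\Pi_k$. Neither their value nor the maximum changes under the new prices. The corresponding uplink utility is the limit of $U(\Omega+\delta I,\cdot)$ as $\delta\to0$, so it is concave by Lemma 3. Lemma 1 now gives optimality. □

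## Appendix D. Proof of Lemma 4

*Construction.* Put $n=N_0+Tdr$ and $b_t=c_t\Omega_t^{-1}v$. Then $v^Hb_t=1$, $b_t^H\Omega_tb_t=c_t$ and $\Omega_t\succeq c_tvv^H$. A core user receives the channel $H_k\otimes v^H$ on the first $N_0$ subarrays.

Since $X_t^\circ\succ0$, we can write $X_t^\circ=\sum_{i=1}^du_{ti}u_{ti}^H$ with $u_{t1}$ a nonzero multiple of $b_t$. Put $\lambda_{ti}=(n/r)u_{ti}^H\Omega_tu_{ti}\le w_t/2$. For each $(t,i)$, add $r$ users of class $t$. Each is connected to a subarray of its own, with channel

$$\frac{u_{ti}^H\Omega_t}{\sqrt{(w_t-\lambda_{ti})\,u_{ti}^H\Omega_tu_{ti}}}.$$

Suppose the covariance of such a user has cost $\lambda$ under the price $I_n\otimes\Omega_t$. By Cauchy–Schwarz, its weighted rate minus its cost is at most

$$F_{ti}(\lambda)=w_t\log\Big(1+\frac\lambda{w_t-\lambda_{ti}}\Big)-\lambda.$$

Equality holds if the user sees no interference and its covariance is a multiple of $u_{ti}u_{ti}^H$ on its own subarray. The function $F_{ti}$ is maximal at $\lambda_{ti}$, and $|F_{ti}''|\le4/w_t$ on $\lambda\ge0$. Set

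$$B=r\sum_{t,i}F_{ti}(\lambda_{ti})+n\sigma(\Omega).$$

*Upper bound.* Restrict each core covariance to the first $N_0$ subarrays, and compress it to $\tilde Q_k=(I\otimes v)^HQ_k(I\otimes v)$. This preserves its effect on the core receivers, and $c_k\operatorname{tr}\tilde Q_k$ is at most the original cost. Discarding all other interference gives

$$W(Q)-\langle\Omega,X(Q)\rangle\le L_D^{\rm core}(\tilde Q)+\sum_{\text{added users}}F_{ti}(\lambda). \tag{16}$$

For feasible $Q$, this yields $W(Q)\le V(\pi)+B$.

*Lower bound.* Let $\tilde Q$ maximize $L_D^{\rm core}$, and let $D_t$ be the total cost of class $t$. Stationarity gives $c_k\operatorname{tr}\tilde Q_k=\operatorname{tr}(\tilde Q_k\nabla_kW)\le w_k$, because a user's signal can only reduce the other rates.

Use the covariances $\tilde Q_k\otimes b_tb_t^H$ in the core. Give the added users aligned covariances of cost $\lambda_{ti}$, reduced by $D_t/r$ when $i=1$. These costs are nonnegative when $r/K_0$ is large enough. Then $X(Q)=nX^\circ$, and (16) holds with equality. By the bound on $F''_{t1}$, the loss relative to $V(\pi)+B$ is at most

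$$\sum_t\frac{2D_t^2}{w_tr}\le\frac{2w_{\max}K_0^2}r.$$

This proves (a).

*Stationary points.* Let $\tilde Q^0$ be a nonoptimal stationary point of the core, with class costs $D_t^0$. Repeat the construction with $\lambda_{t1}-D_t^0/r$ in place of $\lambda_{t1}$, and redefine $B$ accordingly.

Embed $\tilde Q^0$ as above and put every added user at the maximizer of its function $F_{ti}$. The resulting point satisfies $X(Q)=nX^\circ$. It gives equality in (16) and is stationary for the right side. It is therefore stationary for the left side, and hence for $W$ under (3).

Its utility is $L_D^{\rm core}(\tilde Q^0)+B$. The lower bound argument, with cost reductions $(D_t-D_t^0)/r$, gives a feasible utility of $V(\pi)+B-O(1/r)$. This is larger for large $r$, which proves (b). □
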